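# Exact maximum numbers of equilibrium points in two-machine synchronous systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many equilibrium points two constant-field synchronous machines can have when stator and line dynamics are retained. Stator resistance, damping and total input torque are assumed positive. Three configurations are treated: (i) identical machines with equal resistive loads and an inductive line, for which an 18th-degree equilibrium polynomial was recently reported; (ii) identical machines on a symmetric passive network of order $n\ge2$ that couples them at every positive frequency; and (iii) the first circuit with unequal machines and loads. The maxima are exactly $10$, $4n$ and $14$, respectively. In configuration (i), at most five equilibria are exponentially stable, and for equal torques the exact maximum is three. For suitable torques, two stable equilibria coexist in this configuration at arbitrarily large damping.

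## 1. Introduction

In an islanded power system, no infinite bus fixes the frequency. The frequency is an unknown of the steady-state problem, and every reactance depends on it. The same input torques can therefore support several synchronous speeds, and a disturbance can move the system from one to another. It is useful to know how many such operating points are possible.

At fixed frequency, this counting problem goes back to Tavora and Smith (1972) and Baillieul and Byrnes (1982). The main difficulty is that algebraic bounds count complex solutions, whereas only real solutions are physical; see Molzahn et al. (2016) for four buses. Balestra et al. (2019) show that losses can create additional stable solutions even on trees. For two coupled machines at fixed frequency, however, there are at most two solutions.

For models with stator dynamics, Caliskan and Tabuada (2014), Barabanov et al. (2017) and Natarajan and Weiss (2018) give stability conditions for a single generator. Groß et al. (2018) characterize the steady states of networks, and Leonov et al. (1997) examine the local stability of two identical generators with a common load. The closest work is Khodabakhshloo, Ratnam and Petersen (2026), referred to below as KRP. For two identical machines with local resistive loads, they arrive at a polynomial of degree 18. Their example has two physical equilibria, one of them stable, and they point out the risk that nearby stable equilibria would pose. They do not determine how many equilibria can be physical or stable.

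Here we study these questions for positive machine and circuit parameters and positive total torque. Throughout, *stable* means that every eigenvalue of the Jacobian has negative real part. We prove the following.

(i) The KRP system has at most ten equilibria, and ten occur on an open set of parameters.

(ii) On a symmetric passive network of order $n\ge2$ with no transmission zero at a positive frequency, two identical machines have at most $4n$ equilibria. An RL network attains this number.

(iii) With unequal machines and loads, the exact maximum for the KRP circuit is fourteen.

(iv) The KRP system has at most five stable equilibria. For equal torques the exact maximum is three. For every inertia and all sufficiently large damping, some torques give two stable equilibria.

The sum and difference coordinates and the elimination of the rotor angle follow KRP. The new observation is that, for identical machines, the odd part of the resulting polynomial has a square factor. The classical winding argument behind the Routh–Hurwitz test (Gantmacher, 1959, Ch. XV) then shows that some of its roots can never be positive.

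Section 2 sets out the models, and Section 3 counts their equilibria. Section 4 treats stability and gives the extremal examples for the KRP system. Section 5 concludes.

## 2. Two-Machine Systems

This section presents the KRP model in modal coordinates and then replaces its circuit by a general symmetric network.

### 2.1 Two identical machines with resistive loads

Each machine has inertia $J$, damping $D$, excitation constant $b$, stator resistance $R_s$, stator inductance $L$ and local load $R_L$. The line inductance is $L_3$. All these parameters are positive, and the constant input torques satisfy $T_1+T_2>0$.

Let $R=R_s+R_L$ and $\omega=(\omega_1+\omega_2)/2$, and let $\delta$ be half the rotor angle difference. With $j=\sqrt{-1}$ and complex currents $I=i_q+ji_d$ in the frame of the mean rotor angle, the model is

$$
\begin{aligned}
\dot\delta&=\tfrac12(\omega_2-\omega_1),\\
J\dot\omega_1&=T_1-D\omega_1-b\operatorname{Re}(e^{j\delta}I_1),\\
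J\dot\omega_2&=T_2-D\omega_2-b\operatorname{Re}(e^{-j\delta}I_2),\\
L\dot I_1&=-(R+j\omega L)I_1+R_LI_3+b\omega_1e^{-j\delta},\\
L\dot I_2&=-(R+j\omega L)I_2-R_LI_3+b\omega_2e^{j\delta},\\
L_3\dot I_3&=-(2R_L+j\omega L_3)I_3+R_L(I_1-I_2).
\end{aligned}\tag{1}
$$

Adding $\pi$ to $\delta$ and negating the currents gives the same physical state. We therefore count equilibria with $\delta$ modulo $\pi$.

System (1) is the $dq$ form of the $abc$ model (6) of KRP, and its equilibrium equations are their (17). The closed-form currents printed after their (17) contain an extra factor $1/2$ and a sign error in the $q$ components. We accordingly derive the equilibrium polynomial afresh.

### 2.2 Modal coordinates

Measuring time, current and torque in the units $L/R$, $b/L$ and $b^2/L$, we may take $R=L=b=1$. The unit of damping is then $b^2/R$. Define

$$
T=\tfrac12(T_1+T_2),\qquad \tau=\tfrac12(T_2-T_1),\qquad c=\frac{2R_L}{L_3},\qquad \kappa=cR_L.
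$$

The currents $u=(I_1+I_2)/2$ and $v=(I_2-I_1)/2$ see the admittances

$$
Y_+(s)=\frac1{s+1},\qquad Y_-(s)=\frac{s+c}{s^2+(1+c)s+cR_s}.
$$

The quadratic denominator is positive at $0$ and negative at $-R_s$ and $-1$. It therefore equals $(s+\alpha)(s+\beta)$, where $0<\alpha<R_s<1<\beta$. Hence

$$
Y_-(s)=\frac{a_\alpha}{s+\alpha}+\frac{a_\beta}{s+\beta},\qquad
a_\alpha=\frac{\beta-1}{\beta-\alpha},\quad a_\beta=\frac{1-\alpha}{\beta-\alpha}.
$$

These residues are positive and sum to one. Also,

$$
Y_--Y_+=\frac{\kappa}{N},\qquad N(s)=(s+\alpha)(s+1)(s+\beta)=s^3+e_1s^2+e_2s+e_3. \tag{2}
$$

After a constant change of electrical coordinates with $v=v_\alpha+v_\beta$, system (1) becomes

$$
\begin{aligned}
J\dot\omega&=T-D\omega-\operatorname{Re}(u\cos\delta-jv\sin\delta),\\
J\ddot\delta&=\tau-D\dot\delta-\operatorname{Re}(v\cos\delta-ju\sin\delta),\\
\dot u&=-(1+j\omega)u+\omega\cos\delta+j\dot\delta\sin\delta,\\
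\dot v_\lambda&=-(\lambda+j\omega)v_\lambda+a_\lambda(j\omega\sin\delta+\dot\delta\cos\delta),\qquad \lambda\in\{\alpha,\beta\}.
\end{aligned}\tag{3}
$$

### 2.3 Two identical machines on a symmetric network

A linear network that is unchanged by exchanging the machines is likewise described by two admittances $Y_\pm$, which include the stators. We absorb $b^2$ into $Y_\pm$ and call the network *admissible* if:

(i) $Y_\pm$ are real, rational and strictly proper, with poles in the open left half-plane;

(ii) $\operatorname{Re}Y_\pm(j\omega)\ge0$ for real $\omega$;

(iii) $Y_+(j\omega)\ne Y_-(j\omega)$ for $\omega>0$.

Capacitors are allowed. Condition (iii) excludes frequencies at which the machines are uncoupled and their relative angle is arbitrary. The *order* of the network is $n=n_++n_-$, where $n_\pm$ is the degree of $Y_\pm$. By (2), the KRP circuit is admissible with $n=3$.

## 3. Equilibrium Points for Two-Machine Systems

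We first reduce the equilibrium conditions for an admissible network to two scalar equations. We then bound the number of solutions and examine whether the bounds are attained.

### 3.1 Equilibrium conditions

For real $\omega$, write $\omega Y_\pm(j\omega)=g_\pm(\omega)-jh_\pm(\omega)$ with $g_\pm,h_\pm$ real. Set

$$
F_\pm=T-D\omega-g_\pm,\qquad m=g_--g_+,\qquad k=h_--h_+.
$$

At an equilibrium, $u=(g_+-jh_+)\cos\delta$ and $v=j(g_--jh_-)\sin\delta$. The mechanical equations in (3) then give

$$
\begin{aligned}
P(\omega,\delta)&:=D\omega+g_+\cos^2\delta+g_-\sin^2\delta=T,\\
Q(\omega,\delta)&:=k\sin\delta\cos\delta=\tau.
\end{aligned}\tag{4}
$$

Since $P$ is $\omega$ times a positive quantity, every equilibrium has $\omega>0$. The first equation can also be written as

$$
F_+=m\sin^2\delta,\qquad F_-=-m\cos^2\delta. \tag{5}
$$

Let $N$ be the product of the monic denominators of $Y_\pm$, and let $\Pi(\omega)=|N(j\omega)|^2$. Then

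$$
m=\frac{\omega p(\omega)}{\Pi(\omega)},\qquad k=\frac{\omega q(\omega)}{\Pi(\omega)},
$$

where $p$ is an even polynomial of degree at most $2n-2$ and $q$ is an odd polynomial of degree at most $2n-1$. By admissibility, they have no common positive zero. Moreover, $q\not\equiv0$. Otherwise the nonzero strictly proper function $Y_--Y_+$ would be even and would have a pole in the right half-plane.

For the KRP circuit, (2) gives

$$
p=\kappa(e_3-e_1\omega^2),\qquad q=\kappa\omega(e_2-\omega^2). \tag{6}
$$

Thus $k$ has a single positive zero, $\omega_*=\sqrt{e_2}>1$, where it changes from positive to negative. Since $e_1e_2\ge9e_3$, we have

$$
m(\omega_*)<0,\qquad k'(\omega_*)<0. \tag{7}
$$

### 3.2 Upper bounds for identical machines

Suppose first that $\tau=0$. The solutions of (4) are of three kinds:

(i) *in-phase* equilibria, with $\delta=0$ and $F_+=0$;

(ii) *anti-phase* equilibria, with $\delta=\pi/2$ and $F_-=0$;

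(iii) *mixed* equilibria, two at each positive zero of $k$ where $F_+F_-<0$.

The numerator of $F_\pm$ has degree at most $2n_\pm+1$, and $q$ has at most $n-1$ positive zeros. The total is therefore at most $(2n+2)+2(n-1)=4n$. For the KRP circuit it is at most $3+5+2=10$.

Now suppose that $\tau\ne0$. Equations (4) and (5) imply $k^2F_+F_-+\tau^2m^2=0$. Hence every equilibrium frequency is a zero of

$$
f=q^2U+\tau^2p^2\Pi,\qquad U=\Pi F_+F_-. \tag{8}
$$

Here $U$ is a polynomial of degree $2n+2$. Thus $\deg f\le6n$, and $\deg f=14$ for the KRP circuit.

If $m\neq0$ at an equilibrium frequency, then (4) and (5) determine both $\sin2\delta$ and $\cos2\delta$, so there is only one equilibrium at that frequency. If $m=0$, then $Q=\tau$ allows at most two. In that case $F_+$, $F_-$ and $p$ all vanish, so the zero of $f$ is at least double. It therefore suffices to count the positive zeros of $f$ with multiplicity.

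The second term of (8) is even. The odd part of $f$ is therefore $q^2U_o$, where

$$
U_o=-T\,\Pi\,(2D\omega+g_++g_-)
$$

is an odd polynomial of degree $2n+1$.

Add a small real constant to $f$ to obtain $\tilde f$. This leaves the odd part unchanged and does not reduce the number of zeros in the open right half-plane. On the imaginary axis, the even part is real, while the odd part is imaginary and has finitely many zeros. The constant can therefore be chosen so that $\tilde f$ has no zero on that axis.

Let $n_R$ and $n_L$ be the numbers of zeros of $\tilde f$ in the right and left half-planes. As $\nu$ runs from $-\infty$ to $\infty$, the argument of $\tilde f(j\nu)$ changes by $\pi(n_L-n_R)$. Since $q$ is odd,

$$
\operatorname{Im}\tilde f(j\nu)=q(j\nu)^2\,\frac{U_o(j\nu)}{j},\qquad q(j\nu)^2\le0 .
$$

The real zeros of $U_o(j\nu)/j$ divide the line into at most $2n+2$ intervals. On each interval, $\tilde f(j\nu)$ avoids the origin and stays in a closed half-plane, so its argument changes by at most $\pi$. Consequently $n_R-n_L\le2n+2$, and

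$$
n_R\le\tfrac12\deg f+n+1. \tag{9}
$$

The right-hand side is at most $4n+1$, and it equals $11$ for the KRP circuit.

Finally, $F_+F_->0$ for small positive $\omega$ and for large $\omega$, so $f>0$ in both ranges. The number of positive zeros of $f$ is therefore even, which improves both bounds by one. We have proved the following.

**Theorem 1.** *Let $D>0$ and $T_1+T_2>0$. Two identical machines on an admissible network of order $n$ have at most $4n$ equilibria. System (1) has at most ten.*

Case 1 in Section 4.4 shows that ten is attained.

### 3.3 Networks with $4n$ equilibrium points

Fix $n\ge2$ and let $\Lambda$ be large. Put $r_1=1$ and $r_l=2$ for $2\le l\le n$, and choose

$$
Y_-=\sum_{l\text{ odd}}\frac{r_l}{s+\Lambda^l},\qquad
Y_+=\sum_{l\text{ even}}\frac{r_l}{s+\Lambda^l},\qquad
T=\tfrac14,\quad \tau=0,\quad D=\Lambda^{-n-1}.
$$

Each $1/Y_\pm$ is an RL impedance with a positive series resistance and inductance. A small common stator impedance can thus be split off. The remainders form the arms of a symmetric RL lattice.

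As $\Lambda\to\infty$, both $F_+$ and $F_-$ tend to $1/4$ at the points $\omega=\Lambda^{l\pm1/2}$. At $\omega=y\Lambda^l$, uniformly for $y\in[1/2,2]$, the function $F_\pm$ that contains mode $l$ tends to

$$
\frac14-\frac{r_l\,y}{1+y^2}<0,
$$

while the other tends to $1/4$. Each mode therefore contributes two zeros. Both functions are negative at $\Lambda^{n+1}$, which gives one more zero of each. This accounts for $2n+2$ equilibria.

For $2\le l\le n$ we also have

$$
k(y\Lambda^l)\longrightarrow(-1)^l\,\frac{1-y^2}{1+y^2}.
$$

Hence $k$ has a zero with $1/2<y<2$, and $F_+F_-<0$ there. These zeros give $2(n-1)$ mixed equilibria. They exhaust the positive zeros of $k$, and $m=F_+-F_-\neq0$ at each, so the network is admissible.

**Theorem 2.** *For every $n\ge2$, there are an admissible RL network of order $n$ and two identical machines with equal torques that have exactly $4n$ equilibria.*

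### 3.4 Two unequal machines with resistive loads

We now return to (1), without normalization, and give each machine and load its own positive parameters. With $R_i=R_{si}+R_{Li}$, the loop impedance matrix is

$$
Z(s)=\begin{bmatrix}
R_1+sL_1&0&-R_{L1}\\
0&R_2+sL_2&R_{L2}\\
-R_{L1}&R_{L2}&R_{L1}+R_{L2}+sL_3
\end{bmatrix}.
$$

Its resistance and inductance matrices are positive definite, so $\det Z$ has only negative zeros. The upper left $2\times2$ block $Y$ of $Z^{-1}$ satisfies

$$
Y_{12}=-\frac{R_{L1}R_{L2}}{\det Z},\qquad \det Y=\frac{Z_{33}}{\det Z}. \tag{10}
$$

Put $M=\det Z(j\omega)$, $\bar M=\det Z(-j\omega)$, $\mu=b_1b_2R_{L1}R_{L2}$ and $z=e^{2j\delta}$. Define

$$
F_i=T_i-D_i\omega-\tfrac12b_i^2\omega\,[Y_{ii}(j\omega)+Y_{ii}(-j\omega)],\qquad w=-\frac{\mu\omega}{M}.
$$

The equilibrium equations are

$$
F_1=\operatorname{Re}(wz),\qquad F_2=\operatorname{Re}(w/z). \tag{11}
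$$

Since $T_1+T_2>0$, they have no solution with $\omega=0$. With $W=\mu\omega(M/\bar M-\bar M/M)$, they imply

$$
2(\bar MF_1-MF_2)=Wz,\qquad 2(\bar MF_2-MF_1)=W/z. \tag{12}
$$

Every equilibrium frequency is therefore a zero of the real rational function

$$
\Psi=4(\bar MF_1-MF_2)(\bar MF_2-MF_1)-W^2 .
$$

Near a complex zero of $M$, we have $\bar M\neq0$, and (10) gives

$$
\Psi=\bar M^2b_1^2b_2^2\,\omega^2\det Y(j\omega)+O(1/M)=O(1/M).
$$

The conjugate estimate holds at the zeros of $\bar M$, so $M\bar M\Psi$ is a polynomial. At infinity, $M/\bar M\to-1$ and $\Psi\sim4\bar M^2(D_1+D_2)^2\omega^2$. The polynomial thus has degree 14.

Where $W\ne0$, equation (12) determines $z$. At an equilibrium frequency with $W=0$, both left-hand sides in (12) vanish, so the zero of $\Psi$ is at least double. Equation (11) then allows at most two values of $z$, because $w\neq0$. Hence there are at most 14 equilibria.

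To attain this number, take

$$
L_1=L_2=L_3=b_1=1,\quad R_{s1}=R_{s2}=\tfrac12,\quad R_{L1}=\Lambda^2,\quad R_{L2}=\Lambda,\quad T_1=\tfrac1{20},\quad D_1=\Lambda^{-3}.
$$

With $\parallel$ denoting parallel connection,

$$
1/Y_{11}=\tfrac12+s+\Big[\Lambda^2\parallel\big(s+[\Lambda\parallel(\tfrac12+s)]\big)\Big].
$$

At $s=j\omega$ with $\omega=\Lambda^t$, we obtain the following limits as $\Lambda\to\infty$.

| $t$ | $0$ | $1/2$ | $1$ | $3/2$ | $2$ | $5/2$ |
|---|---|---|---|---|---|---|
| $\lim sY_{11}$ | $(3+j)/10$ | $1/3$ | $(5+j)/13$ | $1/2$ | $(3+j)/5$ | $1$ |

Since $F_1=T_1-D_1\omega-\operatorname{Im}(sY_{11})$, its signs at these points are $-,+,-,+,-,+$ for large $\Lambda$. Also $F_1(0)>0>F_1(\Lambda^3)$. Thus $F_1$ has seven positive zeros. They are simple because its numerator has degree at most seven.

Fix such a $\Lambda$, set $b_2=\varepsilon$ and $D_2=T_2=\varepsilon^2$, and divide the second equation in (11) by $\varepsilon$. At $\varepsilon=0$ the equations become

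$$
F_1(\omega)=0,\qquad \omega\operatorname{Re}\big(Y_{12}(j\omega)e^{-2j\delta}\big)=0 .
$$

They have 14 solutions, each with a nonsingular triangular Jacobian. By the implicit function theorem, all persist for small $\varepsilon>0$.

**Theorem 3.** *If the machines and loads in (1) may have unequal positive parameters and $T_1+T_2>0$, the maximum number of equilibria is exactly fourteen.*

## 4. Stability Analysis for Two-Machine Systems

This section concerns system (1) with identical machines and loads, in the normalized form (3).

### 4.1 Linearization

Let $A$ be the real Jacobian of (3) at an equilibrium. Its electrical block has determinant $\Pi(\omega)>0$. In the variables $(\omega,\delta,\dot\delta)$, the Schur complement of this block in $-A$ is

$$
\begin{bmatrix}P_\omega/J&P_\delta/J&*\\0&0&-1\\Q_\omega/J&Q_\delta/J&*\end{bmatrix}.
$$

Therefore $\det(-A)=\Pi\Delta/J^2$, where

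$$
\Delta=P_\omega Q_\delta-P_\delta Q_\omega=P_\omega k\cos2\delta-\tfrac12mk'\sin^22\delta. \tag{13}
$$

Every stable equilibrium has $\Delta>0$.

At an in-phase equilibrium, $u=\omega/(1+j\omega)$ and $v_\lambda=0$. The linearization splits into the two subsystems

$$
J\dot{\tilde\omega}=-D\tilde\omega-\operatorname{Re}\tilde u,\qquad
\dot{\tilde u}=-(1+j\omega)\tilde u+\frac{\tilde\omega}{1+j\omega},
$$

$$
J\ddot\delta=-D\dot\delta-\operatorname{Re}v+h_+\delta,\qquad
\dot v_\lambda=-(\lambda+j\omega)v_\lambda+a_\lambda(\dot\delta+j\omega\delta).
$$

Define $C_\pm(s)=Js+D+\Gamma_\pm(s)$, where

$$
\Gamma_\pm(s)=\frac12\sum_\lambda a_\lambda\left[\frac{\lambda}{(\lambda+j\omega)(s+\lambda+j\omega)}+\frac{\lambda}{(\lambda-j\omega)(s+\lambda-j\omega)}\right].
$$

For $\Gamma_+$ the sum has the single term $\lambda=1$, with $a_1=1$. For $\Gamma_-$ it runs over $\alpha$ and $\beta$. Eliminating the currents gives

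$$
\det(sI-A)=J^{-2}\,C_+(s)\,\big[k+sC_-(s)\big]\prod_{\lambda\in\{\alpha,1,\beta\}}\big((s+\lambda)^2+\omega^2\big). \tag{14}
$$

The substitution $\delta=\hat\delta+\pi/2$, $u=j\hat u$, $v_\lambda=j\hat v_\lambda$ exchanges the roles of the two modes in (3). Thus (14) also holds at an anti-phase equilibrium, with $C_+$ and $C_-$ exchanged and $k$ replaced by $-k$.

We have $\Gamma_\pm(0)=g_\pm'(\omega)$, so $C_\pm(0)=-F_\pm'(\omega)$. Three tests follow.

**(S1)** The factors $C_\pm(s)$ and $\pm k+sC_\mp(s)$ tend to $+\infty$ along the positive real axis. Stability requires them to be positive at $s=0$, that is,

$$
\omega<\omega_*,\ \ F_+'<0\quad\text{(in-phase)};\qquad
\omega>\omega_*,\ \ F_-'<0\quad\text{(anti-phase)}.
$$

**(S2)** An in-phase equilibrium below $\omega_*$, or an anti-phase equilibrium above $\omega_*$, is stable for every $J>0$ if $D\omega\ge1$. Indeed, $|s+\lambda\pm j\omega|\ge\lambda$ for $\operatorname{Re}s\ge0$, so $|\Gamma_\pm(s)|<1/\omega$ and $\operatorname{Re}C_\pm(s)>0$ there. For $s\neq0$, the function $|k|/s+C_\pm(s)$ then also has positive real part, and $s=0$ is not a root since $k\ne0$.

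**(S3)** In place of $D\omega\ge1$, it suffices that $F_+'<0$, $F_-'<0$ and $J$ is sufficiently large. As $J\to\infty$, six roots of (14) tend to $-\lambda\pm j\omega$. Rescaling $s$ and applying the implicit function theorem gives the other three as

$$
-\frac{C_+(0)}{J}+O(J^{-2}),\qquad \pm j\sqrt{\frac kJ}-\frac{C_-(0)}{2J}+O(J^{-3/2}).
$$

The anti-phase case follows by the exchange above.

### 4.2 Number of stable equilibrium points

Consider the map $(P,Q)$ on the cylinder $[0,\Omega]\times\mathbb R/\pi\mathbb Z$, with $\Omega>T/D$. On the boundary, $P\ne T$. The degree of the map at $(T,\tau)$ is therefore independent of $\tau$, and it is zero because $Q$ is bounded.

Stable equilibria persist under small changes of $(T,\tau)$, so by Sard's theorem we may assume that $(T,\tau)$ is a regular value. Exactly half of the equilibria then have $\Delta>0$. By Theorem 1, at most five are stable.

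Now let $\tau=0$. By (7) and (13), the mixed equilibria have $\Delta<0$ and are unstable. Between two zeros of $F_\pm$ with negative derivative lies another zero. By (S1), four stable equilibria would therefore require one of the following:

(a) $F_+$ has three zeros in $(0,\omega_*)$, and $F_-$ has at least three zeros in $(\omega_*,\infty)$;

(b) $F_-$ has five zeros in $(\omega_*,\infty)$.

Appendix A shows that both are impossible.

**Theorem 4.** *System (1) has at most five stable equilibria. If $T_1=T_2$, it has at most three.*

Case 2 in Section 4.4 shows that three is attained.

### 4.3 Nearby stable equilibrium points under large damping

For one machine, condition (24) of KRP gives global stability for every torque once $D\ge b^2/(4R)$. We show that no such torque-independent damping threshold exists for two machines, even for almost global stability.

In normalized units, let $D\ge3/2$ and $\tau=0$, and choose $T$ such that

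$$
D\omega_*+g_-(\omega_*)<T<D\omega_*+g_+(\omega_*). \tag{15}
$$

This interval is nonempty by (7). Since $F_+(\omega_*)<0<F_-(\omega_*)$, there are an in-phase equilibrium at some $\omega_+<\omega_*$ and an anti-phase equilibrium at some $\omega_->\omega_*$.

Using $0<g_\pm\le1/2$ and $\omega_*>1$, we find

$$
D\omega_->D\omega_+=T-g_+(\omega_+)>D-\tfrac12\ge1 .
$$

Both equilibria are stable by (S2). Moreover, $D(\omega_--\omega_+)=g_+(\omega_+)-g_-(\omega_-)<1/2$. In the original units, this reads as follows.

**Theorem 5.** *For any positive electrical parameters, any $J>0$ and any $D\ge3b^2/(2R)$, there is an open interval of equal torques for which (1) has two stable equilibria whose frequencies differ by less than $b^2/(2LD)$.*

### 4.4 Illustrative Examples

Both examples have $R=L=b=1$, so that

$$
g_+=\frac{\omega}{1+\omega^2},\qquad
g_-=\frac{\omega(\omega^2+c^2R_s)}{(\omega^2-cR_s)^2+(1+c)^2\omega^2},\qquad
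\omega_*^2=1+c+cR_s .
$$

**Case 1: Ten equilibrium points.** Take any $J>0$ and

$$
R_s=0.01,\quad R_L=0.99,\quad L_3=0.02,\quad D=10^{-6},\quad T_1=T_2=0.004 .
$$

Then $c=99$ and $\omega_*^2=100.99$. Substitution gives the following rounded values.

| $\omega$ | $0$ | $0.01$ | $\omega_*$ | $100$ | $1000$ | $4000$ |
|---|---|---|---|---|---|---|
| $10^3(T-D\omega)$ | 4 | 4.00 | 3.99 | 3.90 | 3.00 | 0 |
| $10^3g_+$ | 0 | 10.0 | 98.5 | 10.0 | 1.00 | 0.25 |
| $10^3g_-$ | 0 | 495 | 1.96 | 5.05 | 0.99 | 0.25 |
| sign of $F_+$ | $+$ | $-$ | $-$ | $-$ | $+$ | $-$ |
| sign of $F_-$ | $+$ | $-$ | $+$ | $-$ | $+$ | $-$ |

There are three in-phase, five anti-phase and two mixed equilibria. The zeros of $F_\pm$ are simple, since their number equals the degree of the numerator, and none equals $\omega_*$. Together with (7), this gives $\Delta\ne0$ at all ten equilibria. They therefore persist on an open set of parameters, which includes unequal torques.

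**Case 2: Three stable equilibrium points.** Take

$$
R_s=0.1,\quad R_L=0.9,\quad L_3=0.1,\quad D=0.1,\quad T_1=T_2=0.6 .
$$

Then $c=18$, $\omega_*^2=20.8$ and

$$
F_+=-\frac{(\omega-1)(\omega-2)(\omega-3)}{10(1+\omega^2)}.
$$

There are in-phase equilibria at $\omega=1$ and $\omega=3$, both below $\omega_*$. Since $g_-(5)<0.031$, we have $F_-(5)>0>F_-(6)$. Hence there is an anti-phase equilibrium in $(5,6)$, above $\omega_*$.

We have $g_+'(1)=0$ and $g_+'\ge-0.08$ on $[3,\infty)$. Since $\alpha<0.1$ and $\beta>18$, we also have $g_-'>-\alpha/\omega^2>-0.1$ on $[1,6]$. Thus $F_+'<0$ and $F_-'<0$ at all three equilibria. By (S3), all three are stable for sufficiently large $J$.

**Remarks.** The assumption $R_s>0$ is needed. If $R_s=0$, the choice $\omega=0$ and $I_1=I_3=-I_2$ gives a standstill equilibrium for every $\delta$ with $\sin2\delta\ne0$.

The examples are extremal and are not meant to represent typical designs. In the original units,

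$$
\omega_*^2=\frac{R^2}{L^2}+\frac{2R_L(R+R_s)}{LL_3}.
$$

Stable anti-phase operation therefore requires $\omega L>R$, that is, heavy loading or high speed. The torques in (15) also grow with $D$.

## 5. Conclusion

For positive parameters and positive total torque, the KRP two-machine system has at most ten equilibria, and this bound is attained. The exact maximum becomes fourteen for unequal machines and loads, and $4n$ for identical machines on admissible networks of order $n\ge2$. With equal torques, the KRP system has at most three stable equilibria, and this bound is also attained. Large damping alone does not exclude nearby stable equilibria. For unequal torques, our results place the maximum number of stable equilibria between three and five; we have not determined its exact value.

## Appendix A. Exclusion of cases (a) and (b)

**Case (a).** By Rolle's theorem, $F_+'$ has two zeros in $(0,\omega_*)$. Between them lies $\sqrt3$, the only positive zero of $g_+''$. Since $g_+'$ increases beyond $\sqrt3$, it follows that $F_+'<0$ on $[\omega_*,\infty)$.

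Let $x=\omega^2\ge e_2$, and let the sums below run over $\lambda\in\{\alpha,1,\beta\}$. The identity $e_2+\alpha^2=(\alpha+1)(\alpha+\beta)$ and its two permutations give

$$
\sum_\lambda\frac{x}{x+\lambda^2}\ge\sum_\lambda\frac{e_2}{e_2+\lambda^2}=\frac{2e_1e_2}{e_1e_2-e_3}>2 .
$$

By (6) and $e_1e_2\ge9e_3$, we have $m<0$ and

$$
\frac{\omega m'}{m}=1+\frac{2e_1x}{e_1x-e_3}-2\sum_\lambda\frac{x}{x+\lambda^2}<1+\frac94-4<0 .
$$

Thus $m'>0$, and $F_-'=F_+'-m'<0$ on $[\omega_*,\infty)$. The function $F_-$ has at most one zero there, which excludes (a).

**Case (b).** The monic quintic $-(\omega^2+\alpha^2)(\omega^2+\beta^2)F_-/D$ has even part

$$
-\frac TD(\omega^2+\alpha^2)(\omega^2+\beta^2).
$$

Let $\sigma_i$ be the elementary symmetric functions of its roots. If all five roots exceed $\sqrt{e_2}$, Vieta's formulas give

$$
\frac1{\alpha^2\beta^2}=\frac{\sigma_1}{\sigma_5}<\frac5{e_2^2},\qquad
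\frac1{\alpha^2}+\frac1{\beta^2}=\frac{\sigma_3}{\sigma_5}<\frac{10}{e_2}.
$$

Put $t=\beta/\alpha>1$. Since $\alpha<1$, we have $e_2=\alpha+\beta+\alpha\beta>\alpha^2(1+2t)$. The first inequality then gives $1+2t<\sqrt5\,t$, so $t>2+\sqrt5$. The second gives $(1+2t)(1+t^2)<10t^2$, which is

$$
(2t-1)(t^2-4t-1)<0 .
$$

Hence $t<2+\sqrt5$. This contradiction excludes (b).
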